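# Threshold Group Testing with Inhibitors by Majority Vote

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In threshold group testing on the $k$-inhibitor model, $n$ items include between $u$ and $d$ positives and at most $h$ inhibitors, and up to $e$ test outcomes may be wrong. For constant $e$, $k$ and thresholds $l<u$, Chang, Fu, and Shih showed that $t=O((d+h)^{u+1}\log(n/(d+h)))$ nonadaptive tests determine the positives up to $g=u-l-1$ false positives and $g$ false negatives. They obtained decoding time $O(\min(n^d,n^{h+u-k+1})\,t)$ by analyzing two different decoders. This article gives a short, self-contained proof with one decoder. A majority vote on a random design removes both the inhibitors and the errors, and the items are then inserted one at a time. For constant $e,l,u$ and $n>d+h$, the bound on the number of tests is the same, and the decoding time improves to $O(n^ut)$.

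**Key words:** inhibitor, majority vote, nonadaptive algorithm, pooling design, threshold group testing.

## 1. INTRODUCTION

Group testing, which goes back to Dorfman (1943), looks for a few positive items in a large population by testing subsets called *pools*. An algorithm is *nonadaptive* if it fixes all pools before seeing any outcome. Its list of pools is called a *pooling design*.

In the threshold model of Damaschke (2006), a pool needs $u$ positives to guarantee a positive outcome, while a pool with at most $l$ positives is negative. When the *gap* $g=u-l-1$ is nonzero, the set $D$ of positives cannot always be recovered exactly. One asks instead for a *$g$-approximate set*, that is, a set $P$ with $|P\setminus D|\le g$ and $|D\setminus P|\le g$. Chen and Fu (2009) found such a set nonadaptively, using an exchange procedure of Damaschke. Bui et al. (2021) pointed out that this procedure adds a term to the decoding time, and they reduced or removed that term at the price of more misclassified items.

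Inhibitors, introduced by Farach et al. (1997), are items that can mask positives. In the $k$-inhibitor model of De Bonis and Vaccaro (2003), masking takes $k$ of them. He et al. (2012) combined this model with thresholds. Apart from errors, a pool is then

- positive if it has at least $u$ positives and fewer than $k$ inhibitors;
- negative if it has at most $l$ positives or at least $k$ inhibitors;
- arbitrary in all other cases.

The main theorem of Chang, Fu, and Shih (2013, Theorem 9) states that in this model a $g$-approximate set can be found nonadaptively with

$$t=O\Big((d+h)^{u+1}\log\frac{n}{d+h}\Big)\ \text{ tests and }\ O\big(\min(n^d,n^{h+u-k+1})\,t\big)\ \text{ decoding time.}\tag{1}$$

Here $h-k+1$ is the size of a set in their construction, so $h\ge k-1$ is understood. Their proof, the only one I know of, starts from a bound of Chen et al. (2008) on disjunct matrices and treats the two terms of the minimum separately. One decoder minimizes a count of negative pools over all guesses of $h-k+1$ inhibitors and then runs the exchange procedure. The other counts positive pools and searches all sets of at most $d$ items.

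The proof below needs no guessing of inhibitors, no second decoder, and no quoted bound on disjunct matrices. Each $u$-set is judged by a majority vote of the pools containing it. Any two sets consistent with these votes differ in boundedly many items. This one fact shows both that a consistent set is a correct answer and that such a set is easy to find. The decoding time is $O(n^ut)$, which is within both terms of (1).

The tools have earlier sources. The design is a variant of the disjunct and inclusive matrices with which Chang, Chen, and Fu (2010) handled inhibitors by counting; see also Mizunuma and Fujiwara (2026). Decoding through a family of $u$-sets is due to Damaschke (2006) and Chen and Fu (2009). The closeness of any two solutions is the principle behind the sparse-dense partitions of Feder et al. (2003). Inserting items one at a time and repairing the solution follows the iterative compression of Reed et al. (2004), and the repair is the Hamming-ball search used for satisfiability by Dantsin et al. (2002). The contribution here is to combine these ideas into a short proof of (1).

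Section 2 constructs the design. Section 3 gives the decoder and proves the theorem for all $g\ge0$ at once.

**Notation:** The items form the set $[n]=\{1,\dots,n\}$. The set $D$ of positives and the set $I$ of inhibitors are disjoint, with $u\le|D|\le d$ and $|I|\le h$. At most $e$ outcomes are erroneous. The integers $e\ge0$ and $0\le l<u$ are constants, and $k\ge1$. Put $m=d+h$, assume $n>m$, and write $D_j=D\cap[j]$. The symbol $\triangle$ denotes symmetric difference.

## 2. PRELIMINARIES

A design with $t$ pools is stored as its $t\times n$ incidence matrix, and reading an entry takes unit time. The following property is all that the decoder requires.

**Definition 1.** A pooling design is a *majority design* if the following holds for every $u$-set $X$ and every set $Y$ of at most $m$ items disjoint from $X$: among the pools containing $X$, those that miss $Y$ outnumber those that meet $Y$ by more than $2e$.

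**Lemma 2.** *There is a majority design with $t=\lceil 16(4m)^u(m\ln(3n/m)+e)\rceil$ pools.*

**Proof.** Put each item in each pool independently with probability $p=1/(4m)$. Fix $X$ and $Y$. Give a pool the score $+1$ if it contains $X$ and misses $Y$, the score $-1$ if it contains $X$ and meets $Y$, and the score $0$ otherwise. Let $Z$ be the total score. A pool meets $Y$ with probability $q\le mp=1/4$, independently of whether it contains $X$. Hence

$$\mathbb E\,2^{-Z}=\Big(1-p^u+p^u\Big(\frac{1-q}{2}+2q\Big)\Big)^t\le\Big(1-\frac{p^u}{8}\Big)^t<\exp(-tp^u/8).$$

By Markov's inequality,

$$\Pr[Z\le2e]<4^e\exp(-tp^u/8)\le(3n/m)^{-2m}.$$

Each of $X$ and $Y$ can be chosen in at most $\sum_{i\le m}\binom ni\le(3n/m)^m$ ways. So with positive probability, $Z>2e$ for all pairs. ∎

## 3. THRESHOLD GROUP TESTING WITH OR WITHOUT A GAP

Test the pools of a majority design. Call a $u$-set *accepted* if more than half of the pools containing it are reported positive. For a given $u$-set, this is decided in $O(t)$ time.

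**Lemma 3.** *For $P=D$, every $u$-set $X$ satisfies*

$$X\subseteq P\ \Longrightarrow\ X\text{ is accepted}\ \Longrightarrow\ |X\cap P|>l.\tag{2}$$

**Proof.** Consider the pools that contain $X$ and miss $Y=(D\cup I)\setminus X$. If $X\subseteq D$, they have $u$ positives and no inhibitor, so they are positive. If $|X\cap D|\le l$, they have at most $l$ positives, so they are negative. These pools outnumber the other pools containing $X$ by more than $2e$, so they decide the vote even after $e$ errors. ∎

The decoder looks for any set with property (2). Say that $X$ *refutes* $P$ if one of the two implications in (2) fails. For a given $X$, this depends only on $X\cap P$. Call $P\subseteq[j]$ *$j$-consistent* if no $u$-subset of $[j]$ refutes it. By Lemma 3, $D_j$ is $j$-consistent.

**Lemma 4.** *Every $j$-consistent set $P$ satisfies $|P\triangle D_j|\le2u-2$. Every $n$-consistent set is $g$-approximate.*

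**Proof.** For any two $j$-consistent sets $A$ and $B$,

$$|A|\ge u\ \Longrightarrow\ |A\setminus B|\le g.\tag{3}$$

Otherwise, extend $g+1=u-l$ items of $A\setminus B$ to a $u$-set $X\subseteq A$. Then $X$ is accepted and $|X\cap B|\le l$, so $X$ refutes $B$.

Since $g<u$, it follows that $|A\setminus B|\le u-1$ whatever the size of $A$. This gives the first claim. For $j=n$, (3) gives $|D\setminus P|\le g$. It also gives $|P\setminus D|\le g$ unless $|P|<u\le|D|$, and in that case $|P\setminus D|<|D\setminus P|\le g$. ∎

A solution for the first $j-1$ items is therefore only a few changes away from a solution for the first $j$. Each refuting set narrows one of these changes down to $u$ candidates, and Algorithm 1 tries them all.

**Algorithm 1: INSERT-AND-REPAIR**

```
1: P ← ∅
2: for j = 1, …, n do P ← REPAIR(j, P, 2u − 1)
3: return P

REPAIR(j, Q, r):
4: look for a u-subset X of [j] that refutes Q
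5: if there is none then return Q
6: if r > 0 then for each x in X do
7:     if REPAIR(j, Q △ {x}, r − 1) returns a set then return that set
8: return failure
```

**Lemma 5.** *Algorithm 1 returns an $n$-consistent set in $O(n^ut)$ time.*

**Proof.** Any set returned by REPAIR$(j,Q,r)$ is $j$-consistent, by Line 5. Moreover, the call does return a set whenever $|Q\triangle D_j|\le r$. Indeed, suppose that $X\subseteq[j]$ refutes $Q$. Since $X$ does not refute $D_j$, some $x\in X$ lies in $Q\triangle D_j$. Then $r\ge1$, and $Q\triangle\{x\}$ differs from $D_j$ in at most $r-1$ items, so induction on $r$ applies.

The empty set is $0$-consistent. If $P$ is $(j-1)$-consistent at the start of round $j$, then Lemma 4 gives

$$|P\triangle D_j|\le|P\triangle D_{j-1}|+1\le2u-1.$$

So the round produces a $j$-consistent set, and the final output is $n$-consistent.

A round makes at most $1+u+\dots+u^{2u-1}=O(1)$ calls. In each call, $Q$ is stored as the current $P$ together with at most $2u-1$ changed items. Since $P$ is $(j-1)$-consistent, a $u$-subset of $[j]$ that refutes $Q$ must contain $j$ or a changed item. Line 4 therefore examines at most $2un^{u-1}$ sets, each in $O(t)$ time. The $n$ rounds take $O(n^ut)$ time in total. ∎

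**Theorem 6.** *Let $e\ge0$ and $0\le l<u$ be constants, and let $k\ge1$ and $n>d+h$. Consider threshold group testing on the $k$-inhibitor model with $u\le|D|\le d$, at most $h$ inhibitors, and at most $e$ errors. There is a nonadaptive algorithm that always finds a $g$-approximate set using*

$$t=O\Big((d+h)^{u+1}\log\frac{n}{d+h}\Big)$$

*tests and $O(n^ut)$ decoding time. In particular, for $h\ge k-1$ both bounds in (1) hold.*

**Proof.** For $n\ge2m$, Lemma 2 gives a majority design of the stated size. In the degenerate range $m<n<2m$, take every $u$-set $2e+1$ times as a pool. This is a majority design with $O(m^u)$ pools, which suffices because $m\log_2(n/m)\ge1$.

Lemmas 4 and 5 give a $g$-approximate set in $O(n^ut)$ time. Finally, $u\le d$ and $h\ge k-1$ imply $n^u\le\min(n^d,n^{h+u-k+1})$. ∎

## 4. CONCLUSION

Theorem 6 contains Theorem 9 of Chang, Fu, and Shih (2013), with a decoding exponent that no longer depends on $d$ or $h$. For $g=0$ the output is $D$ itself, which gives their Theorem 5. Their separate two-stage result on identifying the inhibitors is not treated here.

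The testing model enters only in Lemma 3, which never uses the value of $k$. Theorem 6 therefore holds for any action of the inhibitors, provided that, apart from the $e$ errors, pools with at most $l$ positives are negative and inhibitor-free pools with at least $u$ positives are positive. In exchange, the decoder needs a majority design, whereas the earlier decoders work with any suitably disjunct matrix. By Lemma 2, this does not change the order of the bound on the number of tests.
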